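# EFFICIENT SUBSAMPLE ESTIMATES OF THE DISTRIBUTION OF A SMOOTH STATISTIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsamples containing the fraction $(1-1/\sqrt5)/2$ of the data are known to reproduce the skewness of the standardized mean. No fraction does so for the $t$-statistic, and the existing remedies converge more slowly than the bootstrap. We close this gap for smooth functions of means of i.i.d. vectors satisfying Cramér's condition. With five moments, mixing such a subsample with its reflected complement reproduces the bootstrap up to $O(n^{-1})$. With all moments finite, an explicit combination of nested subsample histograms has bias $O(n^{-r})$ for every $r$. For asymptotically pivotal statistics it agrees with the bootstrap up to $O_p(n^{-3/2})$, and attains the optimal error rate $n^{-1}$ with the optimal pointwise constant. The same combination is consistent for any estimator with a known polynomial rate and a continuous limit law. For analytic functions and observations with an exponential moment, a variant using subsamples of size $O(\log n)$ is equally efficient. For the $t$-statistic, logarithmic size is necessary for locally uniform accuracy of this order.

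*Key words and phrases:* Subsample method, delete-$d$ jackknife, bootstrap, Edgeworth expansion, extrapolation, asymptotic efficiency, typical values.

## 1. Introduction

Hartigan (1969) proposed judging an estimator by its values on subsets of the data. Wu (1990) and Babu (1992, Theorem 3.2) determined how well the histogram of these values approximates the sampling distribution. For the standardized mean of a non-lattice population with more than three moments, the error is $o(n^{-1/2})$ when the sampling fraction is $\lambda=(1-1/\sqrt5)/2$. Half-samples miss the skewness term, and for the $t$-statistic every fixed fraction misses it. The bootstrap has error $O_p(n^{-1})$ for both statistics, under Cramér's condition and enough moments (Hall (1992)).

Politis and Romano (1994) showed that small subsamples are consistent in many problems where the bootstrap fails, and several authors then sought to improve their accuracy. Booth and Hall (1993) reached the rate $n^{-5/6}$ by mixing the histogram with the normal distribution. Extrapolation in the resample size, which goes back to Bickel and Yahav (1988), was developed by Bertail (1997), Bickel et al. (1997) and Bertail and Politis (2001). Politis et al. (2000) used partial symmetrization. The survey of Horowitz (2019, Section 2.3) records that, for sampling without replacement, the extrapolated rates remain slower than that of the bootstrap. Kleiner et al. (2014) do obtain the bootstrap rate, but they inflate each subsample to size $n$ by sampling with replacement.

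We show that, for smooth functions of means, sampling without replacement need not cost any asymptotic accuracy. Section 3 gives one expansion covering the true distribution, the bootstrap and the subsample histograms. It shows that the fraction $\lambda$ gives the rate $n^{-1}$, also for the $t$-statistic, once the complement of the subsample is used. It is also shown there that ordinary histograms can retain a bias of order $n^{-1}$ whatever non-random weights are used to average them.

The main result, Theorem 4.1, removes this bias to all orders by centering each subsample at a larger subsample. For pivotal statistics the resulting estimate is asymptotically efficient. It also keeps the consistency of small subsamples in non-regular problems. Section 5 deduces Hartigan's typical value property to all orders, without symmetry. Section 6 shows that under analytic conditions the subsamples can be of logarithmic size, and in general no smaller.

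Our weights are those of Richardson extrapolation and of the generalized jackknife of Schucany et al. (1971). For their recent use in point estimation, and the link with polynomial approximation, see Jiao and Han (2020) and Koltchinskii and Li (2023). The higher order results require Cramér's condition and more moments than Babu's theorem does. All results are asymptotic and concern complete histograms, so Monte Carlo error is not considered. The technical proofs are collected in the Appendix.

## 2. Description of the nested subsample method

Let $Y_1,\dots,Y_n$ be i.i.d. with distribution $P$, and let $\hat\gamma$ be a symmetric estimator of $\gamma$. We wish to estimate the distribution function $J_n=J_n(\cdot\,;P)$ of
$$T_n=n^\beta A(\hat\gamma,\gamma),$$
where the real Borel function $A$ and the exponent $\beta>0$ are known.

For $1\le k<N\le n$, choose at random $S\subset\{1,\dots,n\}$ of size $N$, and then $s\subset S$ of size $k$. Let $\hat\gamma_S$ and $\hat\gamma_s$ be the corresponding estimates, and let $P^*$ and $E^*$ refer to this choice, given the data. Put
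$$H_{k,N}(x)=P^*\{k^\beta(1-k/N)^{-1/2}A(\hat\gamma_s,\hat\gamma_S)\le x\}.\tag{2.1}$$
The ordinary subsample histogram is $H_{k,n}$. The bootstrap estimate of $J_n$ is denoted by $F_n^*$.

Fix $0<\delta\le1$ and let $I=[\delta\log_{64}n]$, with $n$ so large that $I\ge1$. Let $\ell_I,\dots,\ell_{2I}$ be the Lagrange basis polynomials for the nodes $2^{-I},\dots,2^{-2I}$. For $\nu\ge n$, the *nested estimate* of $J_\nu$ is
$$D_{n,\nu}=\sum_{i,j=I}^{2I}\ell_i(\nu^{-1/2})\,\ell_j(0)\,H_{4^i,\,4^i2^j},\qquad D_n=D_{n,n}.\tag{2.2}$$
No subsample in (2.2) has more than $n^\delta$ elements. The weights add up to one and depend on neither $A$ nor $P$. Moreover, for $0\le z\le4^{-I}$,
$$\sum_i|\ell_i(z)|\le\sum_i\prod_{j<i}(1-2^{j-i})^{-1}\prod_{j>i}(2^{j-i}-1)^{-1}\le10.\tag{2.3}$$
Since some weights are negative, we also consider the distribution function
$$\tilde D_{n,\nu}(x)=\min\Big\{1,\sup_{y\le x}D_{n,\nu}(y)\Big\}.$$

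Except in Theorem 4.2, we assume the following.

**(C1)** $Y_i\in\mathbb R^d$, $\hat\gamma=\bar Y$, $\gamma=\mu=EY_1$ and $\beta=1/2$. Near $(\mu,\mu)$ the function $A$ is infinitely differentiable and $A(y,y)=0$. The gradient $l(y)$ of $A$ in its first argument at $(y,y)$ satisfies $l(\mu)\ne0$.

**(C2)** $\limsup_{|t|\to\infty}|Ee^{it'Y_1}|<1$.

For a distribution $G$, write $\mu_G$, $\Sigma_G$ and $\hat G$ for its mean, covariance matrix and characteristic function, and let $\sigma^2(G)=l(\mu_G)'\Sigma_Gl(\mu_G)$. We call $T_n$ *pivotal* if $\sigma(G)=1$ for every $G$ carried by the support of $P$ whose first two moments are close to those of $P$. The standardized mean and the $t$-statistic of real observations $X_i$ are pivotal, with $Y_i=(X_i,X_i^2)$. For them (C2) holds if $X_1$ has a density.

We write $\|\cdot\|$ for the supremum over $x$. A random function $\Delta_n$ is $O_2(a_n)$ if $E\|\Delta_n\|^2=O(a_n^2)$. Further, $(N)_q=N(N-1)\cdots(N-q+1)$, and $\phi$ and $\Phi$ are the standard normal density and distribution function.

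## 3. A subsample and its complement

Let $\bar y$ be the mean of $k$ draws from a distribution $G$ under one of two schemes.

(a) $G$ is the empirical distribution of $N>k$ points and the draws are without replacement. Put $u=(1/k-1/N)^{1/2}$ and $v=1/(Nu)$.

(b) The draws are independent. Put $u=k^{-1/2}$ and $v=0$.

Fix an integer $R\ge1$, and let $M(G)$ be the vector of moments of $G$ of orders $1,\dots,R+2$. Given $\eta>0$, call $G$ *$m$-regular* if
$$|M(G)-M(P)|\le\eta,\qquad\int|y|^{R+3}dG\le E|Y_1|^{R+3}+1,\qquad\sup_{|t|\le m^{R+2}}|\hat G(t)-\hat P(t)|\le\eta.\tag{3.1}$$

**THEOREM 3.1.** *Assume* (C1), (C2) *and $E|Y_1|^{R+3}<\infty$. There are constants $\eta,C>0$ and functions $\pi_{ab}$, common to both schemes, such that*
$$\sup_x\Big|\Pr\{u^{-1}A(\bar y,\mu_G)\le x\}-\sum_{a+b\le R}u^av^b\pi_{ab}(x;M(G))\Big|\le C(u+v)^{R+1/2}\tag{3.2}$$
*whenever $G$ is $N$-regular in* (a), *or $k$-regular in* (b).

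*Here $\pi_{00}=\Phi(x/\sigma)$ with $\sigma=\sigma(G)$, and every other $\pi_{ab}$ is $\phi(x/\sigma)$ times a polynomial in $x$. The coefficients and $\sigma>0$ are smooth functions of $M$ on a neighborhood of the ball $|M-M(P)|\le\eta$. The function $\pi_{ab}$ does not depend on $R$ and involves only moments of order at most $a+b+2$. Both $\pi_{10}$ and $\pi_{01}$ are even in $x$.*

The proof is in the Appendix. For scheme (a), the one-term expansion is due to Babu and Singh (1985). For longer expansions of real sums see Mohamed and Mirakhmedov (2013). What matters here is that (3.2) is a polynomial in $(u,v)$, whose value at $(n^{-1/2},0)$ approximates $J_n(\cdot\,;G)$.

Let $\bar H(x)=1-H((-x)-)$ denote the reflection of $H$. With $\lambda=(1-1/\sqrt5)/2$ and $k=[\lambda n]$, define
$$D_n^\circ=(1-\lambda)H_{k,n}+\lambda\bar H_{n-k,n}.$$
Thus one draws a subsample of size $k$ and, with probability $\lambda$, replaces its value by minus the value of its complement. Reflection is the device of Politis et al. (2000). The probabilities are those of the two-point law of Mammen (1993).

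**THEOREM 3.2.** *Assume* (C1), (C2) *and $E|Y_1|^5<\infty$. Then $\|D_n^\circ-F_n^*\|=O(n^{-1})$ almost surely. If in addition $T_n$ is pivotal and $E|Y_1|^6<\infty$, then $\|D_n^\circ-J_n\|=O_p(n^{-1})$.*

**PROOF.** Take $R=2$. By Lemma A.1, the empirical distribution $G_n$ is almost surely $n$-regular for all large $n$. Let $\tau=(1+\sqrt5)/2$, so that $\lambda=1/(1+\tau^2)$.

For $H_{k,n}$ we have $(u,v)=n^{-1/2}(\tau,1/\tau)+O(n^{-3/2})$. For $H_{n-k,n}$ the two coordinates are interchanged. Reflection preserves $\pi_{00}$ and changes the signs of $\pi_{10}$ and $\pi_{01}$. Since
$$(1-\lambda)\tau-\lambda/\tau=1,\qquad(1-\lambda)/\tau-\lambda\tau=0,$$
we obtain
$$D_n^\circ=\pi_{00}(\cdot\,;M(G_n))+n^{-1/2}\pi_{10}(\cdot\,;M(G_n))+O(n^{-1}).$$
Scheme (b) gives the same expansion for $F_n^*$, and for $J_n$ with $P$ in place of $G_n$. Under the additional assumptions $\pi_{00}=\Phi$ in both cases, and the moments entering $\pi_{10}$ are estimated with error $O_p(n^{-1/2})$. ∎

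Further averaging of ordinary histograms cannot in general remove the next term.

**PROPOSITION 3.1.** *Let $T_n$ be the standardized mean of normal observations, so that $J_n=\Phi$. Let $D$ be a linear combination of the $H_{k,n}$ and $\bar H_{k,n}$, $1\le k<n$, with non-random weights adding up to one. Then, for each $x$,*
$$ED(x)-J_n(x)=\frac{(x^3-5x)\phi(x)}{4n}+O(n^{-2}).$$

**PROOF.** Each subsample value has the form $\sqrt n\,a'e/|e|$, where $e$ is the vector of residuals and $a$ is a unit vector orthogonal to $(1,\dots,1)$. By rotation invariance its density is proportional to $(1-x^2/n)_+^{(n-4)/2}$, whatever the subsample and the sign. After normalization this density is $\phi(x)\{1+(8x^2-x^4-5)/(4n)\}$, up to $O(n^{-2})$ in $L^1$. Integration gives the result. ∎

## 4. The efficiency of the nested estimate

Let $W(y)$ be the vector of monomials in $y$ of degrees $1,\dots,R+2$, minus $M(P)$. Let $\pi_{ab}^{(q)}(x)[\cdot]$ be the $q$-th derivative of $\pi_{ab}(x;M)$ in $M$ at $M(P)$, regarded as a linear form on $q$-fold tensors. Put
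$$\psi(x,y)=\pi_{10}^{(1)}(x)[W(y)],\qquad V(x)=E\psi(x,Y_1)^2.$$

**THEOREM 4.1.** *Assume* (C1) *and* (C2), *and let all moments of $Y_1$ be finite.*

(i) *For every $r>0$, uniformly in $\nu\ge n$,*
$$\|ED_{n,\nu}-J_\nu\|=O(n^{-r}),\qquad\tilde D_{n,\nu}-D_{n,\nu}=O_2(n^{-r}).$$

(ii) $D_n-F_n^*=O_2(n^{-1})$.

(iii) *If $T_n$ is pivotal, then $D_n-F_n^*=O_2(n^{-3/2})$ and*
$$n(D_n-J_n)=n^{-1/2}\sum_{i=1}^n\psi(\cdot,Y_i)+O_2(n^{-1/2}).\tag{4.1}$$
*In particular, $D_n-J_n=O_2(n^{-1})$ and $n^2E(D_n(x)-J_n(x))^2\to V(x)$.*

**PROOF.** Let $h=2^{-I}\le2n^{-\delta/6}$. We may assume $r\ge2$, and we take $R\ge6r/\delta$, so that $h^R=O(n^{-r})$. For a pair $(k,N)$ in (2.2), put $\kappa=k^{-1/2}$ and $p=k/N$. Then $(\kappa,p)=(2^{-i},2^{-j})$, both coordinates are at most $h$, and
$$u=\kappa(1-p)^{1/2},\qquad v=\kappa p(1-p)^{-1/2},\qquad N^{-1}=\kappa^2p.\tag{4.2}$$
All estimates below are uniform over these pairs.

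Unconditionally, the observations in $S$ form an i.i.d. sample from $P$. Their moment vector is $M(P)+\bar W_S$, where $\bar W_S$ is the average of $W(Y_i)$ over $S$. Apply Theorem 3.1 given $S$, expand each $\pi_{ab}$ about $M(P)$, and average over $S$. This gives
$$H_{k,N}=\sum_{a+b\le R}u^av^b\sum_{q=0}^R\frac1{q!}\pi_{ab}^{(q)}\big[E^*\bar W_S^{\otimes q}\big]+O_2(h^R).\tag{4.3}$$
Indeed, before averaging, the error is at most $C(h^R+|\bar W_S|^{R+1})$ if the empirical distribution of $S$ is $N$-regular, and at most $C(1+|\bar W_S|^R)$ otherwise. It is therefore $O_2(h^R)$, by Lemma A.1 and the bounds $E|\bar W_S|^{2j}=O(N^{-j})$. Averaging does not increase the $L^2$ norm.

For a partition $\Pi$ of $\{1,\dots,q\}$, let $U_\Pi$ be the average of $W(Y_{i_1})\otimes\cdots\otimes W(Y_{i_q})$ over the index vectors in $\{1,\dots,n\}^q$ whose pattern of equalities is $\Pi$. There are $(n)_{|\Pi|}$ such vectors, and each lies in $S^q$ with probability $(N)_{|\Pi|}/(n)_{|\Pi|}$. Hence
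$$E^*\bar W_S^{\otimes q}=\sum_\Pi N^{-q}(N)_{|\Pi|}\,U_\Pi.$$
The $U_\Pi$ are bounded in $L^2$ and do not depend on $(k,N)$. Their coefficients are polynomials in $N^{-1}$, with constant term one for the partition into singletons and zero otherwise. Denote the average over distinct indices by $U_q$, with $U_0=1$.

Substitute (4.2) in (4.3), and expand the powers of $1-p$ to order $R$. We find
$$H_{k,N}=\mathcal P(\kappa,p)+O_2(h^R),$$
where $\mathcal P$ is a polynomial of degree at most $3R$ in each variable. Its coefficients are random functions of $x$ that do not depend on $(k,N)$, and
$$\mathcal P(\kappa,0)=\sum_{a,q=0}^R\frac{\kappa^a}{q!}\pi_{a0}^{(q)}[U_q].$$
Once $I\ge3R$, the interpolation in (2.2) is exact for $\mathcal P$. By (2.3),
$$D_{n,\nu}=\Lambda_\nu+O_2(n^{-r}),\qquad\text{where }\Lambda_\nu=\mathcal P(\nu^{-1/2},0).\tag{4.4}$$
By scheme (b) of Theorem 3.1, the terms with $q=0$ add up to $J_\nu+O(n^{-r})$. Thus
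$$D_{n,\nu}-J_\nu=\sum_{a=0}^R\sum_{q=1}^R\frac{\nu^{-a/2}}{q!}\pi_{a0}^{(q)}[U_q]+O_2(n^{-r}).\tag{4.5}$$

For $q\ge1$, $U_q$ is a completely degenerate $U$-statistic. So $EU_q=0$, $E|U_q|^2=O(n^{-q})$, and $E|U_q|^{2j}=O(n^{-j})$ for every $j$ (Serfling (1980), Chapter 5). The first assertion of (i) follows.

The derivative of $\Lambda_\nu$ is $\sigma^{-1}\phi(x/\sigma)\{1+\varpi(x)\}$, where $\sigma=\sigma(P)$ and $\varpi$ is a polynomial of bounded degree. Outside an event of probability $O(n^{-2r})$, its coefficients are $O(n^{-1/4})$. Then, for large $n$, the negative part of the derivative vanishes on $|x|\le\log n$ and has integral $O(n^{-r})$. Since $\Lambda_\nu$ has limits $0$ and $1$, it is within $O(n^{-r})$ of a distribution function. The map $D\mapsto\tilde D$ fixes distribution functions and does not increase uniform distances. This and (4.4) complete (i), since $D_{n,\nu}$ is bounded on the exceptional event by (2.3).

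The argument for (4.3), applied to scheme (b) with $G=G_n$, shows that $F_n^*-J_n$ also has the expansion (4.5) with $\nu=n$, but with $U_1^{\otimes q}$ in place of $U_q$. In both expansions the term indexed by $(a,q)$ is $O_2(n^{-(a+q)/2})$, and the terms with $q=1$ agree. This proves (ii).

Finally, let $T_n$ be pivotal and let $y_1,\dots,y_q$ belong to the support of $P$. For small $\theta_j\ge0$, the distribution $P+\sum\theta_j(\delta_{y_j}-P)$ has moment vector $M(P)+\sum\theta_jW(y_j)$, and $\pi_{00}=\Phi$ there. Differentiation gives
$$\pi_{00}^{(q)}[W(y_1)\otimes\cdots\otimes W(y_q)]=0,\qquad q\ge1.$$
So the terms with $a=0$ vanish in both expansions, and (iii) follows. ∎

In the pivotal case the proof also gives
$$EF_n^*-J_n=\tfrac12n^{-3/2}\pi_{10}^{(2)}[EW(Y_1)^{\otimes2}]+O(n^{-2}).$$
For the $t$-statistic the leading term comes from the bias of the sample skewness. The bootstrap therefore does not in general have the bias property in (i).

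The constant $V(x)$ is optimal, by the kind of argument that Beran (1982) and Singh and Babu (1990) used for the bootstrap. Let $dP_\theta=(1+\theta g)dP$, where $g$ is bounded, $Eg=0$ and $Eg^2>0$. In the pivotal case Theorem 3.1 gives, uniformly for $|\theta|\le C/\sqrt n$,
$$n\{J_n(x;P_\theta)-J_n(x;P)\}=\sqrt n\,\theta\,E(g\psi)+o(1).$$
The local asymptotic minimax mean square error for estimating $\sqrt n\,\theta$ is at least the inverse Fisher information $1/Eg^2$ (van der Vaart (1998), Theorem 8.11). Since $\sup_g(Eg\psi)^2/Eg^2=V(x)$, every sequence of estimators $\hat J_n$ satisfies
$$\sup_{g,C}\ \liminf_{n\to\infty}\ \sup_{|\theta|\le C/\sqrt n}n^2E_\theta\{\hat J_n-J_n(x;P_\theta)\}^2\ge V(x).$$
By (4.1) and Le Cam's third lemma, $n\{D_n(x)-J_n(x;P_\theta)\}$ tends to $N(0,V(x))$ along all these local alternatives. Thus $D_n(x)$ is regular and efficient.

The same estimate is consistent without (C1) or (C2).

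**THEOREM 4.2.** *Let $T_n=n^\beta(\hat\theta-\theta)/\hat\sigma$, where $\hat\sigma>0$ tends in probability to a constant $\sigma>0$. If $n^\beta(\hat\theta-\theta)$ has a limit law with a continuous distribution function, then $E\|D_n-J_n\|\to0$.*

**PROOF.** We follow Politis and Romano (1994). Let $J$ be the limit of $J_n$, and take any sequence of pairs $(k,N)$ from (2.2). Then $k\to\infty$ and $k/N\to0$. So the variable in (2.1) differs from $k^\beta(\hat\theta_s-\theta)/\sigma$ by a quantity tending to zero in unconditional probability.

The histogram of the latter variable at $x$ is a $U$-statistic with mean tending to $J(x)$ and variance at most $k/n$. By monotonicity and the continuity of $J$, we get $E\|H_{k,N}-J\|\to0$. Since the sequence was arbitrary, the convergence is uniform over the pairs. Now apply (2.3). ∎

## 5. Typical values

Following Hartigan (1969), $B$ random variables are typical values for a quantity if it is equally likely to fall in each of the $B+1$ intervals they determine. His exact result requires a symmetric population. Theorem 4.1 gives this property to every order without symmetry or studentization. With the bootstrap, higher orders of coverage accuracy are usually obtained by iteration (Hall and Martin (1988)).

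Let $m=[\sqrt n]$ and $1\le B\le n^{1/4}$. Set aside $B$ disjoint blocks of $m$ observations, and form $T_\nu$ from the remaining $\nu=n-Bm$. Compute $\tilde D_{m,\nu}$ from each block, and draw one value from each of these distributions, independently given the data. Let $\xi_{(1)}\le\dots\le\xi_{(B)}$ be the ordered values.

**THEOREM 5.1.** *Assume* (C1) *and* (C2), *and let all moments of $Y_1$ be finite. For every $r>0$,*
$$\max_{1\le j\le B}\Big|P(T_\nu\le\xi_{(j)})-\frac j{B+1}\Big|=O(n^{-r}).$$

**PROOF.** Unconditionally, the values $\xi_1,\dots,\xi_B$ are i.i.d. with distribution function $F=E\tilde D_{m,\nu}$, and are independent of $T_\nu$. By Theorem 4.1(i), $\|F-J_\nu\|=O(n^{-r-1})$. So we may replace $T_\nu$ by a further independent draw $\xi_0$ from $F$.

By Theorem 3.1, $F$ is within $O(n^{-r-1})$ of a continuous function. Hence a tie among $\xi_0,\dots,\xi_B$ has probability $O(B^2n^{-r-1})$. In the absence of ties the rank of $\xi_0$ is uniform, as in a Monte Carlo test. ∎

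If $B\to\infty$ and $j/B\to\alpha\in(0,1)$, then $\xi_{(j)}\to\sigma(P)\Phi^{-1}(\alpha)$ in probability. Since $\nu/n\to1$, setting aside the blocks costs nothing to first order.

## 6. The size of the subsamples

We now add the following condition.

**(C3)** $A$ is real analytic near $(\mu,\mu)$, and $Ee^{2c_0|Y_1|}<\infty$ for some $c_0>0$.

Let $\mathcal Q(\eta)$ be the set of distributions $Q$ with $\int e^{c_0|y|}\,d|Q-P|\le\eta$. In this section $m=[\log n]$, and $\tilde\ell_m,\dots,\tilde\ell_{2m}$ are the Lagrange basis polynomials for the nodes $i^{-1/2}$, $m\le i\le2m$. For a positive integer $K$, put
$$D_n^K=\sum_{i,j=m}^{2m}\tilde\ell_i\big(\sqrt{K/n}\big)\,\tilde\ell_j(0)\,H_{Ki,\;Ki+K^2j}.\tag{6.1}$$
No subsample in (6.1) has more than $4K^2\log n$ elements.

**THEOREM 6.1.** *Assume* (C1)–(C3). *There is $\eta_0>0$, and for every $r>0$ there is $K_0=K_0(r,P,A)$, such that uniformly for $K_0\le K\le\log n$,*
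$$\sup_{Q\in\mathcal Q(\eta_0)}\|E_QD_n^K-J_n(\cdot\,;Q)\|=O(n^{-r})\tag{6.2}$$
*and*
$$\sup_xE\{D_n^K(x)-D_n(x)\}^2=O(n^{-2r}).\tag{6.3}$$
*In particular, if $T_n$ is pivotal and $K$ is fixed and sufficiently large, then $n^2E\{D_n^K(x)-J_n(x)\}^2\to V(x)$.*

**PROOF.** For $0\le z\le(2m)^{-1/2}$,
$$\sum_i|\tilde\ell_i(z)|\le\sum_i\prod_{j\ne i}\frac{\sqrt i(\sqrt i+\sqrt j)}{|i-j|}\le\frac{(8m)^m}{m!}\le(8e)^m.$$
So, for large $n$, the absolute values of the weights in (6.1) add up to at most $e^{7m}$.

Let $\eta_0$, $c$ and $C$ be the constants of Lemma A.2. Apply that lemma with $L^2=C_1m$, where $C_1=(r+7)/c$, and put $\rho=c^{-1}(C_1/K)^{1/2}$. The points
$$(\kappa,\omega)=\big((Ki)^{-1/2},\,(i/(Kj))^{1/2}\big),\qquad m\le i,j\le2m,$$
and the target point $(n^{-1/2},0)$ all satisfy $|\kappa|\le\rho c/L$ and $|\omega|\le\rho c$. If $\rho\le1/4$, Cauchy's inequalities show that at these points the function $\Gamma$ of the lemma differs from its Taylor polynomial of total degree $m$ by at most
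$$e^{CL^2}\sum_{q>m}(q+1)\rho^q\le(2\rho e^{CC_1})^m.$$

For $a,b\le m$, the weighted sum of $\kappa^a\omega^b$ over the design equals $n^{-a/2}$ if $b=0$, and zero otherwise, as is seen by summing first over $j$. The weights therefore reproduce the value of the Taylor polynomial at the target. Hence the left side of (6.2) is at most
$$(1+e^{7m})\{e^{-(r+7)m}+(2\rho e^{CC_1})^m\}.$$
Choosing $K_0$ so that $2\rho e^{CC_1}\le e^{-(r+7)}$ proves (6.2).

Next take $\Lambda_n$ from (4.4), with $R\ge6r/\delta$. For $Q\in\mathcal Q(n^{-1/4})$ we have $M(Q)-M(P)=O(n^{-1/4})$, and $Q$ is $n$-regular for large $n$. Also $E_QU_q=(M(Q)-M(P))^{\otimes q}$. Theorem 3.1 and Taylor's formula give
$$\|E_Q\Lambda_n-J_n(\cdot\,;Q)\|=O(n^{-r}).$$
Thus $D_n^K(x)-\Lambda_n(x)$ is a $U$-statistic of degree $O(\log^3n)$ whose mean is $O(n^{-r})$, uniformly in $x$ and in $Q\in\mathcal Q(n^{-1/4})$. By Lemma A.3 its second moment under $P$ is $O(n^{-2r})$. Together with (4.4) this proves (6.3). ∎

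Letting $K$ tend to infinity slowly avoids the need to know $K_0$. The weights in (6.1) are unbounded, and we do not claim Theorem 4.2 for $D_n^K$.

Every non-random linear combination of averages over subsamples of size at most $N$ is a $U$-statistic of degree $N$. The following lower bound therefore applies to all such methods.

**THEOREM 6.2.** *Let $T_n$ be the $t$-statistic. Let $P_0$ and $P_1$ have compactly supported densities, means $0$, third moments $1$, and variances $1$ and $2$ respectively. Put $P_\theta=(1-\theta)P_0+\theta P_1$. Let $\hat J_n$ be a $U$-statistic of degree $N_n$, whose kernel may depend on $n$. If, for some $a>0$ and $0<\theta_0\le1$,*
$$\sup_{0\le\theta\le\theta_0}|E_\theta\hat J_n-J_n(0;P_\theta)|=O(n^{-1/2-a}),$$
*then $\liminf N_n/\log n>0$.*

**PROOF.** We may suppose that $a\le1/2$ and that $\theta_0$ is small. The skewness of $P_\theta$ is $f(\theta)=(1+\theta)^{-3/2}$. The classical first Edgeworth term of the $t$-statistic is $f(\theta)(2x^2+1)\phi(x)/(6\sqrt n)$ (Hall (1992), Chapter 2). So Theorem 3.1 gives, uniformly in $\theta$,
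$$J_n(0;P_\theta)=\frac12+\frac{f(\theta)}{6\sqrt{2\pi n}}+O(n^{-1}).$$
Since $E_\theta\hat J_n$ is a polynomial in $\theta$ of degree at most $N_n$, the function $f$ is within $O(n^{-a})$ of such a polynomial on $[0,\theta_0]$.

Let $q=N_n+1$. The $q$-th difference of $f$ with step $\theta_0/q$ is then $O(2^qn^{-a})$. But $|f^{(q)}|\ge q!\,2^{-q-3/2}$ on $[0,1]$, so by the mean value theorem this difference has modulus at least $2^{-3/2}(\theta_0/(2e))^q$. Hence $(\theta_0/(4e))^q=O(n^{-a})$, and the result follows. ∎

## Appendix

**LEMMA A.1.** *Let $G_N$ be the empirical distribution of $Y_1,\dots,Y_N$. If $E|Y_1|^{R+3}<\infty$, then almost surely $G_N$ is $N$-regular for all large $N$. If all moments are finite, the probability that $G_N$ is not $N$-regular is $O(N^{-r})$ for every $r$.*

**PROOF.** For the first two requirements in (3.1), use the strong law, or Markov's inequality with high moments. When the second requirement holds, $\hat G_N-\hat P$ has a bounded Lipschitz constant. The third can then fail only if $|\hat G_N-\hat P|>\eta/2$ at one of $O(N^{d(R+2)})$ fixed grid points. By Hoeffding's inequality this has probability $O(N^{d(R+2)}e^{-cN})$, which is summable. ∎

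**PROOF OF THEOREM 3.1.** We combine the conditioning formula of Erdős and Rényi (1959) with the transformation method of Bhattacharya and Ghosh (1978). Put $\varepsilon=u+v$ and $L=\log(1/\varepsilon)$. Since $u,v\le1$, we may assume that $\varepsilon$ is near zero. Call a quantity *small* if it is $O(\varepsilon^{R+1}L^C)$ for some $C$, uniformly over regular $G$. Let $Z=(\bar y-\mu_G)/u$, and let $f$ be the characteristic function of $\tilde y=y-\mu_G$ under $G$. By (C2), $\Sigma_G$ is uniformly positive definite once $\eta$ is small enough.

*Step 1: an integral representation.* In scheme (a), let $e_1,\dots,e_N$ be independent, equal to $u$ with probability $v/\varepsilon=k/N$ and to $-v$ otherwise. Let $\chi$ be their characteristic function. The sum $\sum e_j$ lies in $\varepsilon\mathbb Z$, and vanishes exactly when $k$ of the $e_j$ equal $u$. Given this event, $\sum e_j\tilde y_j$ is distributed as $Z$. Hence
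$$Ee^{it'Z}=\frac{\mathcal I(t)}{\mathcal I(0)},\qquad\mathcal I(t)=\int_{-\pi/\varepsilon}^{\pi/\varepsilon}\Psi(z,t)\,dz,\tag{A.1}$$
with $\Psi(z,t)=\prod_j\chi(z+t'\tilde y_j)$. In scheme (b), (A.1) holds with
$$\Psi(z,t)=\exp\{k(e^{iuz}f(ut)-1-iuz)\},$$
because expanding the exponential shows that $\mathcal I(t)$ is proportional to $f(ut)^k$.

In (a) we have $|\chi(w)|^2=1-2uv\varepsilon^{-2}(1-\cos\varepsilon w)$ and $Nuv=1$. So in both schemes
$$|\Psi(z,t)|\le\exp\{-\varepsilon^{-2}(1-\operatorname{Re}[e^{i\varepsilon z}f(\varepsilon t)])\}.$$
We claim that
$$1-\operatorname{Re}[e^{i\alpha}f(w)]\ge c\min(1,\alpha^2+|w|^2)\qquad\text{for }|\alpha|\le\pi,\ |w|\le\varepsilon^{-R-2}.$$
Near the origin this follows from Taylor's formula and the bound on third moments. If $w$ is near zero and $\alpha$ is not, it follows from $|f(w)-1|\le C|w|^2$. These two regions can be chosen independently of small $\eta$. For the remaining $w$, (C2) bounds $|\hat P(w)|$ away from one, and (3.1) does the same for $|f(w)|$ if $\eta$ is small enough. Therefore
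$$|\Psi(z,t)|\le\exp\{-c\min(\varepsilon^{-2},z^2+|t|^2)\}\qquad\text{for }|z|\le\pi/\varepsilon,\ |t|\le\varepsilon^{-R-3}.\tag{A.2}$$

*Step 2: expansion for $|z|,|t|\le L$.* In (a),
$$Ee_1^j=uv\,\frac{u^{j-1}-(-v)^{j-1}}{u+v},\qquad E|e_1|^{R+3}\le uv\,\varepsilon^{R+1}.$$
Thus, for $j\ge2$, the $j$-th cumulant of $e_1$ is $uvK_j(u,v)$, where $K_j$ is a homogeneous polynomial of degree $j-2$ with $K_j(u,0)=u^{j-2}$.

By (3.1), $|z+t'\tilde y_j|\le CLN^{1/4}$. For $|w|\le CLN^{1/4}$ we have $|\chi(w)-1|\le w^2/(2N)\le1/2$, because $N^{-1}\le\varepsilon^2$. On this range the derivative of $\log\chi$ of order $R+3$ is $O(E|e_1|^{R+3})$, by Lyapunov's inequality. Taylor's formula gives
$$\log\Psi(z,t)=-\frac{z^2+t'\Sigma_Gt}2+\sum_{j=3}^{R+2}K_j(u,v)\frac{i^j}{j!}\int(z+t'\tilde y)^j\,dG+\text{small}.\tag{A.3}$$
In (b), $\log\Psi=\int u^{-2}(e^{iuw}-1-iuw)\,dG$ with $w=z+t'\tilde y$, so (A.3) holds with $v=0$.

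Exponentiate (A.3), keeping the terms of degree at most $R$ in $(u,v)$. Integrate over $z$, using (A.2) for $|z|>L$, and divide by the resulting expansion of $\mathcal I(0)$, whose leading term is $\sqrt{2\pi}$. For $|t|\le L$ we obtain
$$Ee^{it'Z}=e^{-t'\Sigma_Gt/2}\sum_{a+b\le R}u^av^bq_{ab}(it)+\text{small}.\tag{A.4}$$
Here the $q_{ab}$ are real polynomials, whose coefficients are polynomials in the moments of order at most $a+b+2$. We have $q_{00}=1$, and $q_{ab}(0)=0$ otherwise. Each term of (A.3) has the same parity in $(z,t)$ as in $(u,v)$, and the operations just performed preserve this property. So $q_{ab}$ has the parity of $a+b$.

*Step 3: inversion.* Let $\tilde Z=Z+\varepsilon^{R+2}\zeta$, where $\zeta$ is an independent standard normal vector. Let $g$ be the function whose Fourier transform is the main term of (A.4). In the inversion formula use (A.4) for $|t|\le L$, (A.2) for $L<|t|\le\varepsilon^{-R-3}$, and the normal factor for larger $|t|$. This shows that the density of $\tilde Z$ differs from $g$ by a uniformly small amount.

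Since $\int g=1$ and $\int_{|y|>L}|g|$ is small, $\Pr(|\tilde Z|>L)$ is small. Hence the $L^1$ distance between the density and $g$ is small as well.

*Step 4: transformation.* Write $l=l(\mu_G)$. Outside an event of small probability, $u^{-1}A(\mu_G+uZ,\mu_G)$ differs by a small amount from $F(\tilde Z)$, where
$$F(y)=l'y+\sum_{q=1}^Ru^qA_q(y)$$
and $A_q$ is a form of degree $q+1$ with coefficients smooth in $\mu_G$.

We may suppose that the first coordinate of $l(\mu)$ is non-zero. Use as coordinates $x_1=l'y$ and the vector $x_2$ of residuals of $y_2,\dots,y_d$ after regression on $x_1$ under $N(0,\Sigma_G)$. Then $g$ becomes a polynomial times $\phi(x_1/\sigma)$ times a centered normal density in $x_2$.

For $|x|\le L/2$ and $|x_2|\le L$, the function $F$ is increasing in $x_1\in[-L,L]$. By successive substitution, the root of $F=x$ is
$$x+\sum_{q=1}^Ru^qB_q(x,x_2)+\text{small},$$
where the $B_q$ are polynomials and $B_1=-A_1$. Integrate $g$ in $x_1$ up to this root, expand the integral about the upper limit $x$, and integrate over $x_2$. This gives the sum in (3.2), with terms of the stated form and a small error. For $|x|>L/2$ both sides are within a small amount of $0$ or $1$. The sum has a bounded derivative in $x$, so replacing $F(\tilde Z)$ by the original variable adds only a small error.

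Finally, $q_{10}$ and $q_{01}$ are odd, so they contribute even functions of $x$. The only other first order term is $-u\sigma^{-1}\phi(x/\sigma)EA_1(x,x_2)$. It is even because $A_1$ is a quadratic form and $x_2$ is centered. ∎

**LEMMA A.2.** *Assume* (C1)–(C3). *There are $\eta_0,C>0$ and $0<c\le1$ with the following property. For $Q\in\mathcal Q(\eta_0)$, $L\ge C$ and $x\in\mathbb R$, there is a holomorphic function $\Gamma$ on $\Omega=\{|\kappa|<c/L,\ |\omega|<c\}\subset\mathbb C^2$ such that $|\Gamma|\le e^{CL^2}$ and*
$$\big|E_QH_{k_1,k_1+k_2}(x)-\Gamma(k_1^{-1/2},(k_1/k_2)^{1/2})\big|\le e^{-cL^2},\qquad\big|J_{k_1}(x;Q)-\Gamma(k_1^{-1/2},0)\big|\le e^{-cL^2},$$
*whenever the arguments of $\Gamma$ lie in $\Omega$.*

**PROOF.** Call a quantity *negligible* if it is uniformly $O(e^{-c'L^2})$ for some $c'>0$. After a linear change of coordinates, $l(\mu)=(1,0,\dots,0)'$. Let $f$ be the characteristic function of $Y-\mu_Q$ under $Q$. For small $\eta_0$ we have $|f(t)|\le\exp\{-c_1\min(1,|t|^2)\}$ on $\mathbb R^d$. Also $\log f$ is holomorphic and $O(|t|^2)$ in a fixed complex neighborhood of zero. So, for small $c$,
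$$g_\kappa(y)=(2\pi)^{-d}\int_{|t|\le L}\exp\{-it'y+\kappa^{-2}\log f(\kappa t)\}\,dt$$
is holomorphic for $|\kappa|<c/L$ and $y\in\mathbb C^d$. It is bounded by $e^{CL^2}$ when $|y|_\infty\le2L$, and by $CL^d$ for real arguments.

Let $\kappa=k_1^{-1/2}$ and $\omega=(k_1/k_2)^{1/2}$ with $(\kappa,\omega)\in\Omega$, so that $k_1,k_2\ge L^2$. Under $Q$, the vectors
$$Z_1=\sqrt{k_1}(\bar Y_s-\mu_Q),\qquad Z_2=\sqrt{k_2}(\bar Y_{S\setminus s}-\mu_Q)$$
are independent. Their characteristic functions are bounded by $e^{-c_1L^2}$ for $|t|\ge L$. Put $\tilde Z_j=Z_j+\alpha\zeta_j$, where $\alpha=e^{-c_1L^2/(2d)}$ and the $\zeta_j$ are independent standard normal vectors. By Fourier inversion, the densities of $\tilde Z_1$ and $\tilde Z_2$ differ from $g_\kappa$ and $g_{\kappa\omega}$ by
$$O(\alpha^2L^{d+2}+\alpha^{-d}e^{-c_1L^2}),$$
which is negligible. By Bernstein's inequality, $\Pr(|Z_j|_\infty>L/4)$ is negligible.

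The variable in (2.1) is $F(Z_1,Z_2)$, where
$$F(y,w)=\frac{(1+\omega^2)^{1/2}}{\kappa}\,A\Big(\mu_Q+\kappa y,\ \mu_Q+\frac{\kappa\omega(\omega y+w)}{1+\omega^2}\Big).$$
For small $c$ and $\eta_0$, this function is holomorphic for $(\kappa,\omega)\in\Omega$ and complex $|y|_\infty,|w|_\infty\le4L$, the singularity at $\kappa=0$ being removable. On this set
$$|F-y_1|\le C(c+\eta_0)L\le L/4,$$
so the first partial derivatives of $F-y_1$ in $(y,w)$ are bounded by $1/4$ when $|y|_\infty,|w|_\infty\le3L$.

If $|x|>L$, take $\Gamma=0$ or $1$ according to the sign of $x$. Let $|x|\le L$, and let $y_2,\dots,y_d$ and the coordinates of $w$ lie in $[-2L,2L]$. By Rouché's theorem, the equation $F=x$ has exactly one root $y_1=\xi$ in $|y_1|<2L$. It is simple, and hence holomorphic in $(\kappa,\omega)$. For real parameters it is real, and $F\le x$ is equivalent to $y_1\le\xi$ on $[-2L,2L]$. Define
$$\Gamma(\kappa,\omega)=\int_{[-2L,2L]^{2d-1}}\int_{-2L}^{\xi}g_\kappa(y)\,g_{\kappa\omega}(w)\,dy_1\;dy_2\cdots dy_d\,dw,$$
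the inner integral being taken along a segment. This function is holomorphic and, after enlarging $C$, bounded by $e^{CL^2}$. At the real point above it differs negligibly from $\Pr\{F(\tilde Z_1,\tilde Z_2)\le x\}$.

Outside an event of negligible probability, removing the smoothing changes $F$ by $O(\alpha L)$. The smoothed densities are $O(L^d)$, and $\partial F/\partial y_1\ge3/4$ on the cube. So the probability changes negligibly. This gives the first inequality, after decreasing $c$. The second follows in the same way with $\omega=0$ and $Z_2$ distributed as $N(0,\Sigma_Q)$, since then $F(Z_1,Z_2)=T_{k_1}$. ∎

**LEMMA A.3.** *Suppose $Ee^{2c_0|Y_1|}<\infty$. Let $U$ be a $U$-statistic of $n$ observations, with a symmetric kernel $g$ of degree $N\le n/2$ and of at most polynomial growth. If $0<\eta\le1$ and $|E_QU|\le\Delta$ for all $Q\in\mathcal Q(\eta)$, then*
$$EU^2\le\Delta^2\exp\{CN^6/(n\eta^2)\},$$
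*where $C$ depends only on $P$ and $c_0$.*

**PROOF.** Let
$$g_q(y_1,\dots,y_q)=\int g\;d(\delta_{y_1}-P)\cdots d(\delta_{y_q}-P)\,dP^{N-q}.$$
Hoeffding's orthogonal decomposition gives
$$EU^2=\sum_{q=0}^N\frac{(N)_q^2}{q!\,(n)_q}\,Eg_q^2.\tag{A.5}$$
Put $b(y)=e^{c_0|y|}+Ee^{c_0|Y_1|}$. The distribution $Q=P+\sum_{j\le q}\theta_j(\delta_{y_j}-P)$ belongs to $\mathcal Q(\eta)$ when $0\le\theta_j\le\eta/(Nb(y_j))$. On this box, $E_QU$ is a polynomial of degree at most $N$ which is bounded by $\Delta$. Its coefficient of $\theta_1\cdots\theta_q$ is $(N)_qg_q(y_1,\dots,y_q)$.

A. A. Markov's inequality states that a polynomial $p$ of degree at most $N$ satisfies $|p'(0)|\le2N^2a^{-1}\max_{[0,a]}|p|$. Applying it to each variable in turn, we get
$$(N)_q|g_q(y_1,\dots,y_q)|\le\Delta\prod_{j\le q}\frac{2N^3b(y_j)}{\eta}.$$
Substitute this in (A.5) and use $(n)_q\ge(n/2)^q$. The lemma follows with $C=8Eb(Y_1)^2$. ∎
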